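# Byzantine Multi-Agent Optimization with Continuous Updates: A Tight Condition in Every Dimension

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

## Abstract

Su and Vaidya determined the directed networks on which agents holding one scalar estimate each can minimize an average of convex functions with a common optimum, despite $f$ Byzantine agents. Their condition requires a large source component to survive the removal of the faulty agents and of $f$ further incoming edges at every agent. Their algorithm combines estimates by a trimmed mean. This rule is continuous, and it is *valid*: its output lies in the convex hull of the non-faulty estimates.

We ask what their condition becomes in $\mathbb R^d$ if both properties are kept. We show that the $f$ edges must be replaced by exactly $2^{d-1}f$ edges. The resulting condition is necessary and sufficient for every directed graph and every value of the sparsity parameter of the job assignment matrix. Without continuity, $df$ edges suffice. The same arguments show that a point in the convex hull of the non-faulty points among $m$ points can be selected continuously if and only if $m\ge 2^df+1$. The classical threshold without continuity is $(d+1)f+1$.

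**Keywords:** Distributed optimization; Byzantine faults; incomplete networks; vector consensus; continuous selection

## 1 System Model and Problem Formulation

We use the model of Su and Vaidya [9], with the real line replaced by $\mathbb R^d$. There are $n$ agents, which communicate in synchronous iterations over a directed graph $G(\mathcal V,\mathcal E)$ without self-loops. The incoming neighbors of agent $i$ form the set $N_i^-$. An unknown set $\mathcal F$ of at most $f$ agents is Byzantine, and these agents may send arbitrary and different values to different neighbors. We write $\mathcal N=\mathcal V-\mathcal F$, and assume $f\ge1$ and $n\ge f+2$.

A function on $\mathbb R^d$ is *admissible* if it is convex and $L$-Lipschitz and its set of optima is non-empty and compact. The input functions $h_1,\dots,h_k$ are admissible and *solution-redundant*, meaning that they have a common optimum. Agent $i$ knows only
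$$g_i=\sum_{j=1}^k \mathbf A_{ji}h_j ,$$
where the *job assignment matrix* $\mathbf A$ is nonnegative and its columns sum to 1. The *sparsity parameter* $sp(\mathbf A)$ is one more than the largest number of zeros in a row [9, Lemma 1]. The estimates of the non-faulty agents must converge to one point
$$\tilde x\in X=\operatorname{argmin}\ \frac1k\sum_{j=1}^k h_j=\bigcap_{j=1}^k\operatorname{argmin} h_j. \tag{1}$$

A *$K$-reduced graph* is obtained from $G$ by deleting at most $f$ agents, and then at most $K$ incoming edges at each remaining agent. The *source component* of a graph is the set of agents that have paths to all other agents, when that set is non-empty.

**Theorem 1** [9, Theorems 2 and 4]**.** *Let $d=1$. A correct minimal-state algorithm in the sense of [9] exists for all matrices with $sp(\mathbf A)=s$ if and only if every $f$-reduced graph has a source component with at least $\max\{f+1,s\}$ agents.*

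The algorithm behind Theorem 1 takes a trimmed mean of the received estimates and subtracts a subgradient step. The trimmed mean always lies in the convex hull of the non-faulty estimates. This property, called validity, ensures that combining estimates never increases the largest distance to an optimum, wherever that optimum lies. The trimmed mean is also continuous, so it can be evaluated accurately from sufficiently accurate inputs.

In higher dimensions these two properties conflict. Consider the points $(0,0),(1,0),(2,0),(3,0)$, one of which may be faulty. If the last point is raised by any $\epsilon>0$, the only valid output is $(1,0)$. If the first point is raised instead, the only valid output is $(2,0)$. We therefore ask: *how much connectivity, and how many copies of each input function, are needed in $\mathbb R^d$ for an update that is both valid and continuous?*

**Contributions:** We prove that continuous valid rules can solve Problem (1) for all matrices with $sp(\mathbf A)=s$ if and only if every $2^{d-1}f$-reduced graph has a source component with at least $s$ agents. The smallest such network has
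$$n=\max\{(2^d+1)f+1,\ s+(2^{d-1}+1)f\}$$
agents. No smoothness, strong convexity, or assumption on the interior of $X$ is needed. We also obtain the exact threshold $2^df+1$ for continuous selection of a safe point, and a tight condition for iterative Byzantine vector consensus with continuous rules.

**Organization:** Section 2 discusses earlier work. Section 3 studies a single application of a rule, and Section 4 treats networks. Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

Reduced graphs and their source components were introduced for scalar consensus by Vaidya, Tseng and Liang [12]. Our Lemma 5 adapts their propagation argument. For vectors, Mendes and Herlihy [7] and Vaidya and Garg [11] use the intersection of convex hulls that we call the safe set. It is non-empty for all configurations of $m$ points exactly when $m\ge(d+1)f+1$. For iterative vector consensus in incomplete graphs, Vaidya [10] gives a necessary condition and a different sufficient condition. The latter uses $df$-reduced graphs.

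The closest extension of Theorem 1 is due to Zhu, Lin, Velasquez and Liu [14]. They prove convergence in $\mathbb R^d$ under a condition on $df$-reduced graphs and a corresponding redundancy assumption, provided that $X$ has non-empty interior. Their agents pick arbitrary points from intersections of convex hulls. Our results show that no continuous valid rule works under their graph condition in general when $d\ge3$.

Other approaches leave this class of algorithms. Liu and Vaidya [6] obtain conditions independent of $d$ by letting agents store and exchange sets. Gupta, Doan and Vaidya [4] use a complete graph and strong convexity. Kuwaranancharoen, Xin and Sundaram [5] guarantee convergence to a region. With side information, the decoding algorithm of [9] can be run coordinate by coordinate on differentiable inputs. Boudou et al. [1] prove a different structural limitation: non-affine aggregation cannot preserve monotonicity of gradients.

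Two ideas in our construction have precedents in geometry. The Yao–Yao partition [13] builds a center one dimension at a time and guarantees halfspace depth $2^{-d}$. Averaging over directions to gain stability underlies the Steiner point [8] and the projection median [3]. We are not aware of earlier work that determines the fault tolerance of continuous valid rules.

## 3 Continuous Selection of a Safe Point

### 3.1 Terminology

A *configuration* $P$ consists of points $p_1,\dots,p_m\in\mathbb R^d$. An *anchored* configuration has one more point $p_0$, which is known to be non-faulty. The anchor represents an agent's own estimate.

**Definition 1.** The *safe set* against $b$ faults is
$$S_b(P)=\bigcap_{T\subseteq\{1,\dots,m\},\ |T|\le b}\operatorname{conv}\{p_j: j\notin T\},$$
where $j$ ranges over all indices of $P$ and $\operatorname{conv}\emptyset=\emptyset$. A *rule* $Z$ maps configurations of a fixed size to $\mathbb R^d$. It is *valid* if $Z(P)\in S_f(P)$ for every $P$.

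Unless stated otherwise, the results below hold with or without an anchor.

### 3.2 A Consequence of Continuity

Each dimension that a configuration leaves unused doubles the number of faults that a continuous valid rule must tolerate on it.

**Lemma 1.** *Let $Z$ be continuous and valid. If the points of $P$ lie in an affine subspace of dimension $\ell$, then $Z(P)\in S_{2^{d-\ell}f}(P)$.*

The proof moves half of the suspected points slightly to one side of the subspace, and the other half to the opposite side. It is given in Appendix A.

### 3.3 A Continuous Valid Rule

Lemma 1 suggests choosing the coordinates in order, and halving the fault tolerance at each step. Let $\pi_\ell$ be the projection onto the first $\ell$ coordinates, and define
$$C_\ell(P)=S_{2^{d-\ell}f}(\pi_\ell P)\subseteq\mathbb R^\ell .$$

---

**Rule M**

1. *Nested midpoints:* For $\ell=1,\dots,d$, let $c_\ell$ be the midpoint of the interval
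$$J_\ell(P)=\{t:(c_1,\dots,c_{\ell-1},t)\in C_\ell(P)\}.$$
Write $\mu(P)=(c_1,\dots,c_d)$.

2. *Averaging:* Output
$$Z(P)=\int_{O(d)}Q^{\top}\mu(QP)\,dQ ,$$
where $dQ$ is the Haar probability measure on the orthogonal group.

---

The map $\mu$ need not be continuous. However, a random rotation of any fixed configuration is almost surely a point of continuity of $\mu$.

**Lemma 2.** *Suppose that configurations are anchored, or that $m\ge2^df+1$. Then Rule M is well-defined, valid and continuous.*

Lemma 2 is proved in Appendix A. The two lemmas settle the selection problem.

**Theorem 2.** *A continuous valid rule for $m$ points in $\mathbb R^d$, without an anchor, exists if and only if $m\ge 2^df+1$.*

*Proof.* Sufficiency is Lemma 2. For necessity, apply Lemma 1 with $\ell=0$ to $m$ equal points. Then $S_{2^df}(P)$ is non-empty, so $m>2^df$. ∎

## 4 Condition-based Byzantine Multi-Agent Optimization in $\mathbb R^d$

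### 4.1 Algorithm Structure

Fix positive non-increasing stepsizes with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$. We keep the structure of Algorithm 2 of [9], and allow any valid rule in place of the trimmed mean.

---

**Algorithm 1** (agent $i$, iteration $t\ge0$)

1. *Transmit step:* Send $x_i(t)$ to all outgoing neighbors.
2. *Receive step:* Let $P_i(t)$ be the configuration of values received from $N_i^-$, anchored at $x_i(t)$. A missing value is replaced by a default.
3. *Update step:* Choose $\xi_i(t)\in\partial g_i(x_i(t))$ and set
$$x_i(t+1)=Z_i(P_i(t))-\alpha(t)\,\xi_i(t). \tag{2}$$

---

Fix $s\in\{1,\dots,n\}$. The rules are *correct for sparsity $s$* if the non-faulty estimates always converge to a common point of $X$. Here "always" covers all solution-redundant inputs, matrices with $sp(\mathbf A)=s$, initial estimates, choices of subgradients and faulty behaviors.

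It is also required in [9] that agents which agree on an optimum stay there. Valid rules ensure this if the zero subgradient is chosen whenever it is available.

### 4.2 Terminology of Reduced Graphs

**Condition $\mathrm C(K,s)$.** Every $K$-reduced graph of $G$ has a source component with at least $s$ agents.

Given $\mathcal F$, call a non-empty set $Y\subseteq\mathcal N$ *$K$-isolated* if each of its agents has at most $K$ incoming neighbors in $\mathcal N-Y$. The following reformulation is standard, and is proved in Appendix B for completeness.

**Lemma 3.** *Condition $\mathrm C(K,s)$ holds if and only if, for every $\mathcal F$ with $|\mathcal F|\le f$, any two $K$-isolated sets intersect and every $K$-isolated set has at least $s$ agents.*

### 4.3 Necessary Condition

Suppose that all values seen by an agent lie on a line. By Lemma 1, a continuous valid rule cannot move the agent unless more than $2^{d-1}f$ neighbors disagree with it. This gives the necessary condition.

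**Theorem 3.** *If some continuous valid rules are correct for sparsity $s$, then $G$ satisfies $\mathrm C(2^{d-1}f,s)$. This holds even if $Z_i$ may depend on $t$ and on $g_i$.*

**Corollary 1.** *For $K\ge1$, some graph on $n$ agents satisfies $\mathrm C(K,s)$ if and only if $n\ge\max\{2K+f+1,\ s+K+f\}$. In particular, if continuous valid rules are correct for sparsity $sp(\mathbf A)$, then every row of $\mathbf A$ has at least $(2^{d-1}+1)f+1$ nonzero entries.*

Both statements are proved in Appendix B.

Under $\mathrm C(K,s)$, every $K$-isolated set has more than $K$ agents, since otherwise its complement in $\mathcal N$ would also be $K$-isolated. Thus for $d=1$ our condition is exactly that of Theorem 1.

### 4.4 Sufficiency of the Condition

The analysis in [9] uses transition matrices with entries bounded below along a reduced graph. We use a weaker, directional property. Let $\sigma(r)>0$ be the probability that a uniformly random unit vector lies within distance $r$ of a given unit vector. For $0<\theta\le1$, put
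$$\eta(\theta)=\frac\theta4\,\sigma\!\left(\frac\theta8\right).$$

**Definition 2.** A valid rule on anchored configurations is *$K$-responsive* if it has the following property. Let $H$ be a set of indices that contains $0$ and omits at most $f$ indices, and let $v$ be a unit vector. Suppose that the points $p_j$, $j\in H$, have diameter at most $\Delta>0$ and satisfy $\langle v,p_j\rangle\le M$. For $\theta\in(0,1]$, call $j\in H$ *low* if $\langle v,p_j\rangle\le M-\theta\Delta$. If $0$ is low, or if at least $K+1$ indices are low, then
$$\langle v,Z(P)\rangle\le M-\eta(\theta)\Delta .$$

**Lemma 4.** *(a) Rule M is $2^{d-1}f$-responsive. (b) There is a $df$-responsive rule, not necessarily continuous.*

Lemma 4 is proved in Appendix C.

**Convergence analysis of Algorithm 1.** In the next two lemmas, $G$ satisfies $\mathrm C(K,s)$ and all rules are $K$-responsive. Let $D(t)$ be the diameter of the non-faulty estimates at time $t$, and let $\zeta$ be the $n$-fold iterate of $\eta$.

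The first lemma shows that a lead in direction $-v$ spreads to all non-faulty agents.

**Lemma 5.** *Fix $t$, a unit vector $v$, and numbers $M$, $\Delta>0$, $\beta\ge0$ and $\theta\in(0,1]$. Suppose that:*

1. *$D(\tau)\le\Delta$ and $-\alpha(\tau)\langle v,\xi_i(\tau)\rangle\le\beta$ for all $i\in\mathcal N$ and $t\le\tau<t+n$;*
2. *$\langle v,x_i(t)\rangle\le M$ for all $i\in\mathcal N$;*
3. *every $K$-isolated set contains an agent with $\langle v,x_i(t)\rangle\le M-\theta\Delta$.*

*Then $\langle v,x_i(t+n)\rangle\le M+n\beta-\zeta(\theta)\Delta$ for all $i\in\mathcal N$.*

**Lemma 6.** *With $\rho=1-2\zeta(1/4)\in(0,1)$, for all $t$,*
$$D(t+n)\le\rho D(t)+4nL\alpha(t). \tag{3}$$

**Theorem 4 (Convergence).** *If $G$ satisfies $\mathrm C(K,s)$, then $K$-responsive rules are correct for sparsity $s$.*

The proofs are in Appendix D. The idea for Theorem 4 is as follows. Away from $X$, some input function is not minimized, and the agents that hold it step toward an optimum. By the definition of $sp(\mathbf A)$, these agents meet every $K$-isolated set. Lemma 5 then passes their progress to everyone.

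Theorems 3 and 4, with Lemmas 2 and 4(a), give our main result.

**Theorem 5.** *Continuous valid rules that are correct for sparsity $s$ in $\mathbb R^d$ exist if and only if $G$ satisfies $\mathrm C(2^{d-1}f,s)$. When it does, Rule M is correct.*

By Lemma 4(b) and Theorem 4, $\mathrm C(df,s)$ suffices when continuity is dropped. For example, take $d=10$, $f=1$ and $s=2$. Then 22 agents suffice without continuity, while continuous rules need 1026.

Setting $\alpha\equiv0$ in (2) gives iterative vector consensus. Lemma 6 and Case 1 of the proof of Theorem 3 still apply, and yield the following.

**Corollary 2.** *Iterative Byzantine vector consensus in $\mathbb R^d$ is achievable with continuous valid rules if and only if every $2^{d-1}f$-reduced graph has a source component. In that case Rule M converges geometrically.*

## 5 Summary and Conclusion

The scalar condition of Su and Vaidya has an exact counterpart in every dimension for valid continuous updates. Each added dimension doubles the number of incoming edges that the network must be able to lose. For $d\le2$ this number equals the $df$ that suffices without continuity, and beyond that it grows exponentially.

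The lower bound uses exact validity and exact continuity. It does not apply to rules that may leave the convex hull slightly, or to algorithms with additional state. Rule M establishes the threshold, and we make no claim that it can be evaluated efficiently. We do not know whether a Lipschitz rule exists at the same threshold.

# Appendices

## A Continuous Selection of a Safe Point

### Proof of Lemma 1

We use downward induction on $\ell$. The case $\ell=d$ is validity.

Let $\ell<d$ and $b=2^{d-\ell-1}f$. Let $E$ be an $\ell$-dimensional affine subspace containing $P$. Fix $o\in E$ and a unit vector $e$ orthogonal to $E$. By validity, $Z(P)\in E$.

Suppose that $Z(P)\notin\operatorname{conv}\{p_j:j\notin T\}$ for some $T\subseteq\{1,\dots,m\}$ with $|T|\le2b$. Then there is an affine function $a$ with
$$a(Z(P))>0,\qquad a(p_j)\le0\quad\text{for } j\notin T.$$
If the hull is empty, take $a\equiv1$. After composing $a$ with the orthogonal projection onto $E$, we may assume that $a$ is constant in direction $e$.

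The set $W=\{j:a(p_j)>0\}$ is contained in $T$. Split it into $W_+$ and $W_-$, each of size at most $b$. For $\epsilon>0$, define
$$p_j^\epsilon=\begin{cases}p_j\pm\epsilon\,a(p_j)\,e,& j\in W_\pm,\\ p_j,& j\notin W,\end{cases}
\qquad\quad a_\pm(x)=a(x)\pm\frac{\langle e,x-o\rangle}{\epsilon}.$$

We have $a_+(p_j^\epsilon)=0$ for $j\in W_-$, and $a_+(p_j^\epsilon)=a(p_j)\le0$ for $j\notin W$. So $a_+\le0$ at every point of $P^\epsilon$ with index outside $W_+$.

The configuration $P^\epsilon$ lies in an affine subspace of dimension $\ell+1$. By induction $Z(P^\epsilon)\in S_b(P^\epsilon)$, and hence $a_+(Z(P^\epsilon))\le0$. Symmetrically, $a_-(Z(P^\epsilon))\le0$. Adding the two inequalities gives $a(Z(P^\epsilon))\le0$.

As $\epsilon\to0$ we have $P^\epsilon\to P$. Continuity gives $a(Z(P))\le0$, a contradiction. ∎

### Proof of Lemma 2

*The intervals are non-empty.* By hypothesis, removing $2^df$ indices leaves at least one point. So $C_0(P)$ is the one-point space $\mathbb R^0$.

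Suppose that $c=(c_1,\dots,c_{\ell-1})\in C_{\ell-1}(P)$. For $|T|\le2^{d-\ell}f$, consider the compact interval
$$J^T=\{t:(c,t)\in\operatorname{conv}\{\pi_\ell p_j:j\notin T\}\}.$$
Two such sets satisfy $|T\cup T'|\le2^{d-\ell+1}f$. Hence $c$ is a convex combination of the points $\pi_{\ell-1}p_j$ with $j\notin T\cup T'$. The same combination of their $\ell$-th coordinates lies in $J^T\cap J^{T'}$.

Finitely many pairwise intersecting intervals have a common point. Thus $J_\ell(P)=\bigcap_TJ^T$ is non-empty, and $(c,c_\ell)\in C_\ell(P)$. At $\ell=d$ we obtain $\mu(P)\in S_f(P)$.

*Almost every rotation is regular.* Call $P$ *regular* if, for each $\ell$, the boundary of $C_\ell(P)$ in $\mathbb R^\ell$ contains no nondegenerate segment parallel to the $\ell$-th axis. A set with empty interior is its own boundary here.

Fix $P$ and $\ell$. Let $Q$ be Haar distributed in $O(d)$. Let $R$ be an independent Haar element of $O(\ell)$, acting on the first $\ell$ coordinates. Then $RQ$ is Haar distributed, and $C_\ell(RQP)=R\,C_\ell(QP)$.

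Given $Q$, the boundary of the polytope $C_\ell(QP)$ lies in finitely many hyperplanes. The uniformly distributed direction $R^{-1}e_\ell$ is almost surely parallel to none of them. The events involved are semialgebraic, hence measurable. By Fubini's theorem, $QP$ is regular for almost every $Q$.

*The map $\mu$ is continuous at regular configurations.* Let $P$ be regular and $P^r\to P$. Assume inductively that the first $\ell-1$ coordinates of $\mu(P^r)$ converge to those of $\mu(P)$, which we denote by $c$.

The intervals $J_\ell(P^r)$ are uniformly bounded. By passing to limits in convex combinations, every limit point of a sequence $t_r\in J_\ell(P^r)$ lies in $J_\ell(P)$. If $J_\ell(P)$ is a single point, the midpoints therefore converge.

Otherwise, regularity implies that the segment $\{c\}\times J_\ell(P)$ meets the interior of $C_\ell(P)$. By convexity, $(c,t)$ is then interior to $C_\ell(P)$ for every $t$ interior to $J_\ell(P)$.

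For such a $t$, a ball of some radius $2\delta$ about $(c,t)$ lies in every hull defining $C_\ell(P)$. Moving each point by at most $\delta$ changes the support functions of these hulls by at most $\delta$. So the ball of radius $\delta$ lies in $C_\ell(P^r)$ for large $r$, and $t\in J_\ell(P^r)$ for large $r$. Both endpoints therefore converge, and so do the midpoints.

*The average is valid and continuous.* For fixed $P$, the integrand $Q^\top\mu(QP)$ is bounded and almost everywhere continuous in $Q$, so the integral exists. The integrand lies in $Q^\top S_f(QP)=S_f(P)$, which is compact and convex. Hence $Z(P)\in S_f(P)$.

If $P^r\to P$, the integrands are uniformly bounded and converge whenever $QP$ is regular. Dominated convergence gives $Z(P^r)\to Z(P)$. ∎

## B Necessary Condition

### Proof of Lemma 3

If $Y$ is $K$-isolated, some $K$-reduced graph has no edge entering $Y$. Its source component lies in $Y$, so $|Y|\ge s$. If two $K$-isolated sets are disjoint, the edges entering both can be deleted, and no source component remains.

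Conversely, consider a $K$-reduced graph. Each strongly connected component with no entering edge is $K$-isolated. So there is exactly one such component, and it has at least $s$ agents. Being unique, it reaches every agent. ∎

### Proof of Theorem 3

Let $K=2^{d-1}f$. Let $B$ be the closed ball of radius 2 about the origin, and define
$$\phi_1(x)=\sqrt{1+\operatorname{dist}(x,B)^2},\qquad \phi_2(x)=\sqrt{1+\|x-e_1\|^2}.$$
Both functions are admissible and differentiable. Their only common optimum is $e_1$, and $\nabla\phi_1=0$ on $B$. At points of the axis $\mathbb Re_1$, both gradients lie on that axis.

In the executions below, all initial estimates lie on the axis. Each faulty agent sends to each non-faulty neighbor $i$ the value $x_i(t)$. By validity and (2), all estimates stay on the axis.

Suppose that the agents of a $K$-isolated set all have local cost $\phi_1$ and the same estimate $x\in B$. Each of them receives at most $K$ values other than $x$. Lemma 1 with $\ell=1$ gives
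$$Z_i(P_i(t))\in S_K(P_i(t))=\{x\}.$$
Their gradients vanish, so by induction they stay at $x$ forever.

If $\mathrm C(K,s)$ fails, Lemma 3 gives a set $\mathcal F$ for which one of two cases holds.

*Case 1: there are disjoint $K$-isolated sets $Y$ and $Y'$.* Let every input function be $\phi_1$. Start $Y$ at $0$ and all other agents at $e_1$. Neither $Y$ nor $Y'$ ever moves, so consensus fails.

*Case 2: some $K$-isolated set $Y$ has at most $s-1$ agents.* Take $h_1=\phi_1$ and $h_2=\phi_2$. Give the column $(1,0)^\top$ to exactly $s-1$ agents, including all of $Y$. Give $(\frac12,\frac12)^\top$ to the others. Then $sp(\mathbf A)=s$ and $X=\{e_1\}$. If all agents start at $0$, those in $Y$ stay at $0\notin X$. ∎

### Proof of Corollary 1

In any graph, a non-empty subset of $\mathcal N$ that omits at most $K$ agents of $\mathcal N$ is $K$-isolated. Take $|\mathcal F|=f$. If $n-f\le2K$, then $\mathcal N$ splits into two such sets, contradicting Lemma 3. So $n-f\ge2K+1$. A set of $n-f-K$ non-faulty agents is then $K$-isolated, so $n-f-K\ge s$.

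Conversely, in the complete graph every $K$-isolated set has at least $|\mathcal N|-K$ agents. Under the stated bound on $n$, this number is at least $s$ and exceeds $|\mathcal N|/2$. Lemma 3 applies.

Finally, every row of $\mathbf A$ has at least $n-s+1\ge K+f+1$ nonzero entries. Take $K=2^{d-1}f$. ∎

## C Responsiveness

### Proof of Lemma 4

Use the notation of Definition 2, and put $b=M-\frac78\theta\Delta$. For a unit vector $u$ with $\|u-v\|\le\theta/8$, define
$$\lambda(x)=\langle v,p_0\rangle+\langle u,x-p_0\rangle .$$
On $\operatorname{conv}\{p_j:j\in H\}$, which contains $S_f(P)$, we have
$$|\lambda(x)-\langle v,x\rangle|\le\theta\Delta/8. \tag{4}$$
Thus $\lambda(p_j)\le M+\theta\Delta/8$ for $j\in H$, and $\lambda(p_j)\le b$ for low $j$.

(a) Let $K=2^{d-1}f$ and $z_Q=Q^\top\mu(QP)\in S_f(P)$. Suppose that the first row of $Q$ is a vector $u$ as above. By construction, $\lambda(z_Q)$ is the midpoint of the scalar safe set $S_K((\lambda(p_j))_j)$.

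The right endpoint of this interval is at most $M+\theta\Delta/8$, because $H$ omits at most $f\le K$ indices.

The left endpoint is at most $b$. This is clear if $\lambda(p_0)\le b$, since the anchor belongs to every safe set. Otherwise at least $K+1$ indices are low. Removing any $K$ indices then leaves a low point and the anchor, so $b$ belongs to the interval.

Hence $\lambda(z_Q)\le M-\frac38\theta\Delta$, and (4) gives $\langle v,z_Q\rangle\le M-\theta\Delta/4$. These matrices $Q$ have measure $\sigma(\theta/8)$. For all other $Q$ we have $\langle v,z_Q\rangle\le M$. Integrating proves (a).

(b) Let $z_u$ minimize $\langle u,\cdot\rangle$ over $S_f(P)$. It is unique for almost every unit vector $u$. Let $Z(P)$ be its average over the sphere, which is the Steiner point of $S_f(P)$. This rule is valid.

For $u$ as above, we claim that $\lambda(z_u)\le b$. This is clear if $\lambda(p_0)\le b$. Otherwise choose $df+1$ low indices, and let $q_j$ be the point where the segment $[p_0,p_j]$ meets the hyperplane $\{\lambda=b\}$.

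Any $d$ of the hulls $\operatorname{conv}\{q_j:j\notin T\}$, with $|T|\le f$, share one of the points $q_j$. By Helly's theorem [2] in this $(d-1)$-dimensional hyperplane, all these hulls share a point. That point lies in $S_f(P)$, which proves the claim.

By (4), $\langle v,z_u\rangle\le M-\frac34\theta\Delta$. Integrate as in (a). ∎

## D Convergence Analysis of Algorithm 1

By validity, each $Z_i(P_i(t))$ lies in the convex hull of the non-faulty estimates at time $t$. Also $\|\xi_i(t)\|\le L$. In particular,
$$D(t+1)\le D(t)+2L\alpha(t). \tag{5}$$

### Proof of Lemma 5

By validity and induction, $\langle v,x_i(t+r)\rangle\le M+r\beta$ for $i\in\mathcal N$ and $0\le r\le n$. Put $\theta_0=\theta$ and $\theta_{r+1}=\eta(\theta_r)$, and define
$$U_r=\{i\in\mathcal N:\langle v,x_i(t+r)\rangle\le M+r\beta-\theta_r\Delta\}.$$

Apply Definition 2 at each non-faulty agent, with $H$ indexing the agent and its non-faulty incoming neighbors. It shows that $U_{r+1}$ contains $U_r$, and also every non-faulty agent with at least $K+1$ incoming neighbors in $U_r$.

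Since $U_0$ meets every $K$-isolated set, $\mathcal N-U_r$ is never $K$-isolated. If it is non-empty, one of its agents therefore joins $U_{r+1}$. Hence $U_n=\mathcal N$. ∎

### Proof of Lemma 6

If $D(t)\le2nL\alpha(t)$, then (3) follows from (5). Otherwise, (5) gives $D(\tau)\le2D(t)$ for $t\le\tau\le t+n$.

Fix a unit vector $v$. The values $\langle v,x_i(t)\rangle$, $i\in\mathcal N$, lie in an interval of length $D(t)$. The agents strictly above its midpoint and those strictly below it form disjoint sets. By Lemma 3, one of these sets contains no $K$-isolated set.

After replacing $v$ by $-v$ if necessary, every $K$-isolated set thus has an agent at or below the midpoint. Apply Lemma 5 with $M$ the upper endpoint, $\Delta=2D(t)$, $\theta=1/4$ and $\beta=L\alpha(t)$. During the same $n$ iterations, the lower bound on the values falls by at most $nL\alpha(t)$.

So at time $t+n$ the width of the non-faulty estimates in direction $v$ is at most $\rho D(t)+2nL\alpha(t)$. The diameter is the largest width, and (3) follows. ∎

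### Proof of Theorem 4

*Step 1: disagreement.* Summing (3) gives a constant $C>0$ such that, for all $T$,
$$\sum_{t\le T}D(t)\le C\Big(1+\sum_{t\le T}\alpha(t)\Big).$$
Applying the $\ell_2$ triangle inequality to (3) in the same way gives $\sum_tD^2(t)<\infty$. Thus $D(t)\to0$ and $\sum_t\alpha(t)D(t)<\infty$.

Call $t$ *good* if $D(t)\le2C\alpha(t)$. The stepsizes at the other times $t\le T$ sum to at most $\frac12(1+\sum_{t\le T}\alpha(t))$. Therefore
$$\sum_{t\text{ good}}\alpha(t)=\infty. \tag{6}$$

*Step 2: distances to an optimum converge.* Fix $x^*\in X$, and let $R(t)=\max_{i\in\mathcal N}\|x_i(t)-x^*\|$. The point $x^*$ minimizes every $g_i$, so $\langle\xi_i(t),x_i(t)-x^*\rangle\ge0$.

The point $Z_i(P_i(t))$ is within $R(t)$ of $x^*$ and within $D(t)$ of $x_i(t)$. Expanding (2) gives
$$R^2(t+1)\le R^2(t)+\epsilon(t),\qquad \epsilon(t)=2L\alpha(t)D(t)+L^2\alpha^2(t).$$
By Step 1, $\sum_t\epsilon(t)<\infty$. Hence
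$$V(t)=R^2(t)+\sum_{\tau\ge t}\epsilon(\tau)$$
is nonnegative and non-increasing. It follows that $R(t)$ has a finite limit $R_\infty$, and that the estimates are bounded.

*Step 3: the estimates come arbitrarily close to $X$.* Let $y(t)$ be the estimate of one fixed non-faulty agent. Suppose that $\liminf_t\operatorname{dist}(y(t),X)>0$. Then $\|y(t)-x^*\|\to R_\infty>0$.

By boundedness and continuity, there is $\gamma>0$ such that for each large $t$ some index $j=j(t)$ satisfies
$$h_j(y(t))-h_j(x^*)\ge\gamma.$$

Fix a large good $t$. Write $y=y(t)$, $\alpha=\alpha(t)$ and $v=(y-x^*)/\|y-x^*\|$. The implied constants below do not depend on $t$.

For $t\le\tau\le t+n+1$, all non-faulty estimates are within $O(\alpha)$ of $y$. By (5), $D(\tau)\le\Lambda\alpha$, where $\Lambda=2C+2(n+1)L$. Convexity and the Lipschitz bound give
$$\langle\xi_i(\tau),y-x^*\rangle\ge g_i(y)-g_i(x^*)-2L\|x_i(\tau)-y\|. \tag{7}$$
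Since $g_i(y)\ge g_i(x^*)$, it follows that $-\alpha(\tau)\langle v,\xi_i(\tau)\rangle\le\beta$ for some $0\le\beta=O(\alpha^2)$.

Let $U=\{i\in\mathcal N:\mathbf A_{ji}>0\}$. Row $j$ has at most $s-1$ zeros, so by Lemma 3 the set $U$ meets every $K$-isolated set.

Let $a$ be the smallest positive entry of $\mathbf A$. Because $x^*$ minimizes every input function, $g_i(y)-g_i(x^*)\ge a\gamma$ for $i\in U$. For large $t$, (7) then gives
$$\langle v,\xi_i(t)\rangle\ge c:=\frac{a\gamma}{2R_\infty}\qquad\text{for } i\in U.$$
In particular, $c\le L\le\Lambda$.

Put $M_0=\max_{i\in\mathcal N}\langle v,x_i(t)\rangle$. At time $t+1$, every non-faulty agent has $\langle v,x_i\rangle\le M_0+\beta$, and the agents of $U$ have $\langle v,x_i\rangle\le M_0-c\alpha$. Apply Lemma 5 from time $t+1$, with $M=M_0+\beta$, $\Delta=\Lambda\alpha$ and $\theta=c/\Lambda$. We obtain
$$\max_{i\in\mathcal N}\langle v,x_i(t+n+1)\rangle\le M_0-\zeta(c/\Lambda)\Lambda\alpha+O(\alpha^2).$$

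Since $\|y-x^*\|$ is bounded away from zero, every $x$ within $O(\alpha)$ of $y$ satisfies
$$\langle v,x-x^*\rangle\le\|x-x^*\|\le\langle v,x-x^*\rangle+O(\alpha^2).$$
Hence there is $c'>0$ such that $R(t+n+1)\le R(t)-c'\alpha(t)$ for all large good $t$. For these $t$,
$$V(t)-V(t+n+1)\ge R^2(t)-R^2(t+n+1)\ge\tfrac12R_\infty c'\alpha(t).$$
The left side is nonnegative for every $t$, and its sum over all $t$ is at most $(n+1)V(0)$. This contradicts (6).

*Step 4: convergence.* By Step 3 and compactness of $X$, a subsequence of $y(t)$ converges to some $\tilde x\in X$. Apply Step 2 with $x^*=\tilde x$. The sequence $R(t)$ converges, and it tends to zero along that subsequence because $D(t)\to0$. Therefore $x_i(t)\to\tilde x$ for every $i\in\mathcal N$. ∎
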